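\documentclass[onecolumn,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bZ}{\mathbf{Z}}

\begin{document}

\title{Security Rate of Causal Encryption\\ with Finite Secret Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much secret memory a causal cipher needs to approach the maximum security rate (distortion-based equivocation) of the Shannon cipher system. The source is memoryless on a finite alphabet, and key arrives at a constant rate below its entropy. The receiver must decrypt without error while carrying at most $B$ bits from one block to the next. We treat the distortion levels at which the optimal attack is a proper time-sharing. Under Hamming distortion no finite $B$ attains the maximum, and we find two very different laws for the loss. For every nonuniform source, the loss is asymptotic to an explicit constant divided by $B$. This law extends to symmetric distortion measures under two regularity conditions. For a uniform source over a finite field, with key and memory counted in whole symbols, the loss is of order $2^{-B/2}$. We determine it up to a factor that tends to one with the blocklength, uniformly in $B$. Thus, to come within $\epsilon$ of the maximum, a fair coin needs $2\log_2(1/\epsilon)+O(1)$ bits of memory, while any biased coin needs $\Theta(1/\epsilon)$ bits.
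\end{abstract}

\section{Introduction}

In the Shannon cipher system \cite{Shannon}, a shared key hides a source from a wiretapper who reads the whole ciphertext. If the key rate $R_K$ is below the source entropy, some information leaks, and one has to grade what stays hidden. Equivocation is the classical choice. Yamamoto \cite{Yamamoto} used the distortion of the wiretapper instead. Schieler and Cuff \cite{SC} used the rate at which a henchman, who knows the plaintext, must talk to the wiretapper to bring that distortion down to $D$. For a single long block the best value is $\min\{R_K,R(D)\}$, where $R(D)$ is the rate-distortion function.

Yu, Li and Li \cite{YLL} allowed the henchman to code across many blocks and called the resulting measure the \emph{security rate}. They identified it with the conditional rate-distortion function of the plaintext given the ciphertext, and showed that its maximum $\Gamma$ is the convex envelope of $\min\{R_K,R(D)\}$. They also considered a \emph{causal encryption system}, in which a block may be encrypted with all the key delivered so far, and obtained the same $\Gamma$. These results, like the later ones for noisy channels in \cite{YLL2}, are limits of large blocklength. In that limit the ability to remember old key is worth nothing.

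In this paper, we fix the blocklength and ask what that ability is worth. We charge only for the \emph{secret} memory of the receiver, so the ciphertext may be stored for free. The henchman of \cite{YLL} alternates between disclosing the key and sending a lossy description. Each time he returns to disclosing the key, he must also disclose the state of the receiver. Memory is therefore a switching cost, and the loss relative to $\Gamma$ is what he gains by choosing when to switch. There are two kinds of gain. For a nonuniform source, some stretches of plaintext are cheaper to describe than others, which leads to a loss of order $1/B$ (Theorem~\ref{t1}). For a uniform source all stretches cost the same, but the switching times themselves can carry information, which leads to a loss exponentially small in $B$ (Theorem~\ref{t2}). Both converses cover all ciphers, including nonlinear, time-varying and randomized ones. We know of no earlier bounds on the security rate in terms of memory.

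Several ingredients have precedents. Key rates that depend on the plaintext appear in \cite{Merhav03,WM}, finite-state encrypters in \cite{Merhav13}, and key buffers in \cite{Gungor}, all under other secrecy criteria. Selecting blocks by their tilted information is used for compression in \cite{KPV}. The minimization in our first converse is the ground state of a random field Ising chain, whose $1/B$ law for a centered field is proved in \cite{Collin}, and its constant comes from Brownian motion between two barriers \cite{Harrison}. Our tables resemble honey encryption \cite{JR}, and our linear cipher is Viterbi's random trellis ensemble \cite{Viterbi}. The second converse passes to a quadratic energy by a special case of the maximum diversity theorem \cite{LM}. The energy bound that it then needs (Lemma~\ref{energy}) appears to be new. Its closest relative is the bound of Cohn and de~Courcy-Ireland \cite{CdC} for point sets in Euclidean space, which has no memory parameter.

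\section{Problem Formulation and Preliminaries}

The source is i.i.d.\ with law $P$, of full support on an alphabet $\Sc$ of size $q\ge2$, and has entropy $H$. The distortion measure $d:\Sc\times\Sc\to[0,\infty)$ is symmetric and vanishes exactly on the diagonal. On sequences it is the sum over the symbols. The plaintext $\bS=(S_1,\dots,S_L)$ consists of blocks $S_t\in\Sc^n$. With block $t$ comes a fresh, independent key $K_t$, uniform on $N$ values, and
\[
0<R_K=\tfrac1n\log N<H .
\]
Logarithms are natural, $B$ is in nats from now on, $h$ is the binary entropy function, and $[L]=\{1,\dots,L\}$.

\subsection*{\textit{Causal encryption with finite secret memory}}

\begin{defn}
An $(L,B)$ cipher consists of a stochastic encoder, which produces a finite-valued ciphertext $M$ from $(\bS,K_1,\dots,K_L)$, and decoding maps
\[
(\hat S_t,\sigma_t)=g_t(\sigma_{t-1},K_t,M),\qquad t\in[L].
\]
The state $\sigma_t$ takes at most $e^B$ values, $\sigma_0$ is fixed, and $\hat S_t=S_t$ with probability one. The coding rate is $H(M)/nL$.
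\end{defn}

The encoder is left unrestricted, which only strengthens the converses. The encoders that we construct are causal, with a delay of $O(\sqrt B)$ symbols in Theorem~\ref{t1} and of one block in Theorem~\ref{t2}.

\begin{defn}[\cite{YLL}]
The security rate of a cipher is
\[
R_{DE}(D)=\min\Big\{\tfrac1{nL}I(\bS;\bZ|M):\ \E d(\bS,\bZ)\le nLD\Big\}.
\]
\end{defn}

This is the rate that the henchman needs when the cipher is used repeatedly. The limit found in \cite{YLL} is
\[
\Gamma=\Gamma(R_K,D)=\min_{0\le\lambda\le1,\ \lambda D'\le D}\big[(1-\lambda)R_K+\lambda R(D')\big].
\]

\begin{defn}
Fix $R>H$. The loss with memory $B$ is $\Delta_B(D)=\Gamma-\sup R_{DE}(D)$, where the supremum is over all $L$ and all $(L,B)$ ciphers of coding rate at most $R$.
\end{defn}

The value of $R$ will not affect the results.

\subsection*{\textit{Lagrangian form}}

We use the following standard facts \cite{Csiszar,CK}. For $s\ge0$,
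\begin{equation}\label{F}
F(s)\triangleq\min_D[R(D)+sD]=\min_Q\ -\sum_xP(x)\log\sum_zQ(z)e^{-sd(x,z)} .
\end{equation}
For a minimizer $Q_s$, put $\jmath_s(x)=-\log\sum_zQ_s(z)e^{-sd(x,z)}\ge0$ and extend $\jmath_s$ additively to sequences. Up to a constant, this is the tilted information \cite{KV}. Its mean is $F(s)$, and
\begin{equation}\label{kkt}
\sum_xP(x)e^{\jmath_s(x)-sd(x,z)}\le1\ \text{ for all }z,\quad\text{with equality if }Q_s(z)>0 .
\end{equation}
By strict concavity of the logarithm, $\jmath_s$ does not depend on the minimizer. By compactness it is then continuous in $s$.

The function $F$ is concave and rises from $0$ to $H$, so a unique $s^*>0$ has $F(s^*)=R_K$. \emph{We assume that $F$ is differentiable at $s^*$}, and define
\[
D^*=F'(s^*)>0,\qquad V=\operatorname{Var}_P\,\jmath_{s^*}.
\]
The line $R_K-s^*D$ touches $R(D)$ only at $D^*$. Throughout the paper,
\begin{equation}\label{gamma}
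D=\lambda D^*,\quad 0<\lambda<1,\qquad\text{so that}\qquad \Gamma=R_K-s^*D .
\end{equation}
This is the range in which $\Gamma$ lies strictly below the single-block value $\min\{R_K,R(D)\}$.

For Hamming distortion the matrix $[e^{-sd(x,z)}]$ is invertible for $s>0$. Hence $Q_s$ is unique and $F$ is differentiable. Moreover $e^{-\jmath_s(x)}=e^{-s}+(1-e^{-s})Q_s(x)$, so $V=0$ exactly when $Q_{s^*}$ is uniform. By \eqref{kkt} and uniqueness, this happens exactly when $P$ is uniform.

For a given cipher, define
\begin{equation}\label{G}
nL\,G(s)=\min_{P_{\bZ|\bS M}}\big[I(\bS;\bZ|M)+s\E d(\bS,\bZ)\big]
=\min_Q\E\Big[-\log\sum_zQ(z|M)e^{-sd(\bS,z)}\Big].
\end{equation}
Then
\begin{equation}\label{dual}
R_{DE}(D)=\sup_{s\ge0}[G(s)-sD],\qquad G(s)\le\min\{R_K,F(s)\},
\end{equation}
where the two bounds come from $\bZ=\bS$ and from the product of copies of $Q_s$. Repeating a cipher independently changes neither $G$ nor $B$. In the converses we may therefore take $L$ as large as we like.

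Let $\Cc_m$ be the set of plaintexts that are possible when $M=m$. For $A\subseteq[L]$, let $\Cc_{m,A}$ be its projection on the blocks in $A$, and let $\rho(A)$ be the number of maximal intervals (runs) of $A$. Given $m$, the output on a run is determined by the entering state and the keys of that run. Hence
\begin{equation}\label{proj}
\log|\Cc_{m,A}|\le nR_K|A|+B\rho(A).
\end{equation}
In the other direction, if $\sum_{x\in\Cc_m}e^{-sd(x,z)}\le\Theta$ for all $m$ and $z$, then Gibbs' inequality gives $H(\bS|\bZ,M)-s\E d(\bS,\bZ)\le\log\Theta$ for every $\bZ$. Hence
\begin{equation}\label{list}
nL\,G(s)\ge H(\bS|M)-\log\Theta .
\end{equation}

\section{Main Results}

Define
\[
\phi(y)=\frac{y}{1-e^{-y}},\quad\phi(0)=1,\qquad \psi(\lambda)=\min_{y\in\mathbb R}[\phi(y)-\lambda y].
\]
Since $\phi(y)>\max\{0,y\}$, the minimum is attained and positive. For example, $\psi(1/2)=1$.

\begin{thm}\label{t1}
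Let $F$ be differentiable at $s^*$ and let $V>0$. Both conditions hold for every nonuniform source under Hamming distortion. For fixed $n$, $N$ and $D=\lambda D^*$ with $0<\lambda<1$,
\[
\lim_{B\to\infty}B\,\Delta_B(D)=\frac V2\,\psi(\lambda).
\]
\end{thm}

The limit depends on $n$ and $N$ only through $R_K$. For the uniform source, let $r\in(0,\lambda(1-\lambda)]$ solve $r^2e^B=(\lambda-r)(1-\lambda-r)$, and put
\[
a_0=\frac r\lambda,\qquad a_1=\frac r{1-\lambda},\qquad
\Phi(\lambda,B)=-\lambda\log(1-a_0)-(1-\lambda)\log(1-a_1).
\]
Then $\Phi(\lambda,0)=h(\lambda)$, and $\Phi(\lambda,B)\sim2\sqrt{\lambda(1-\lambda)}\,e^{-B/2}$ as $B\to\infty$.

\begin{thm}\label{t2}
Let $P$ be uniform, let $d$ be Hamming distortion, and let $D=\lambda D^*$ with $0<\lambda<1$. Suppose that $q$ is a prime power and that $N$ and $e^B$ are powers of $q$, with $B=0$ allowed. There are $C<\infty$ and $\zeta<1$, depending only on $(q,R_K,\lambda)$, such that for all such $n$ and $B$,
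\[
e^{-C\zeta^n}\,\Phi(\lambda,B)\ \le\ n\,\Delta_B(D)\ \le\ \Big(1+\frac{Ce^{-B/2}}n\Big)\Phi(\lambda,B).
\]
The lower bound holds for all $q$, $N$ and $B\ge0$.
\end{thm}

Since $\Delta_B$ is nonincreasing in $B$, the first two corollaries are immediate.

\begin{cor}
Under Hamming distortion and for $0<D<D^*$, we have $\Delta_B(D)>0$ for every source and every finite $B$.
\end{cor}

\begin{cor}
As $\epsilon\to0$, the memory needed for $\Delta_B(D)\le\epsilon$ is $(1+o(1))V\psi(\lambda)/(2\epsilon)$ in the setting of Theorem~\ref{t1}. It is $2\log(1/\epsilon)+O(1)$ in the setting of Theorem~\ref{t2}.
\end{cor}

The case $B=0$ covers ordinary block codes (see the end of Section~\ref{a2}).

\begin{cor}\label{block}
In the setting of Theorem~\ref{t2}, the largest security rate of an error-free block code ($L=1$) is $\Gamma-h(\lambda)/n+O(n^{-2})$ as $n\to\infty$ with $R_K$ fixed.
\end{cor}

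As an example, take one key bit per two source bits and $\lambda=1/2$, and aim for a loss of $10^{-6}$ bit per symbol. For a fair coin, Section~\ref{a2} gives $2\Delta_B\le\log(1+e^{-B/2})$, so $39$ bits of memory suffice. For a $\mathrm{Bern}(0.3)$ source, $V\approx0.314$ bit$^2$, and the leading term in Theorem~\ref{t1} calls for about $1.6\times10^5$ bits.

\section{Converse of Theorem \ref{t1}}

Both halves of Theorem~\ref{t1} use one fact about finite buffers. For $y$ in a fixed compact set and $B$ large, define $s(y,B)$ by
\begin{equation}\label{sy}
F(s(y,B))=R_K-\frac{yV}{2B},\qquad\text{so that}\qquad s(y,B)=s^*-\frac{yV}{2BD^*}+o(1/B).
\end{equation}

\begin{lem}\label{buffer}
Let $s=s(y,B)$, $b=o(B)$ and $T\ge B^3$. Let $X_t$ be i.i.d.\ with law $P^b$, and put $\xi_t=bR_K-\jmath_s(X_t)$. Suppose that
\[
\ell_t=\ell_{t-1}+\xi_t+U_t-W_t,\qquad t\in[T],
\]
where $\ell_0$ is constant and $U_t,W_t$ are functions of $X_1,\dots,X_t$. Suppose also that, for a constant $C$,
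\begin{itemize}
\item $-Cb\le\ell_t\le B+Cb$ and $0\le U_t,W_t\le Cb$;
\item $U_t=0$ unless $\ell_{t-1}\le Cb$, and $W_t=0$ unless $\ell_{t-1}\ge B-Cb$.
\end{itemize}
Then, as $B\to\infty$, uniformly in $y$ and $T$,
\[
\bar W\triangleq\frac1{bT}\sum_t\E W_t=\frac V{2B}\big(\phi(y)+o(1)\big),\qquad
\bar U\triangleq\frac1{bT}\sum_t\E U_t=O(1/B).
\]
\end{lem}

The proof is in Appendix~\ref{pbuffer}.

Fix an $(L,B)$ cipher with $L\ge B^4$. We choose $Q(\cdot|m)$ in \eqref{G} as follows. Draw $A\subseteq[L]$ from a Markov chain that starts outside $A$ at time $0$ and switches with probability $B^{-2}$ at each step. On $A$, output a uniform element of $\Cc_{m,A}$. Elsewhere, output i.i.d.\ symbols with law $Q_s$. Each $A$ has probability at least $e^{-2L/B^2}B^{-4\rho(A)}$. Put $B_1=B+4\log B$. Keeping only the best $A$ in the mixture and using \eqref{proj}, we get
\begin{equation}\label{ground}
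nL\,G(s)\le\frac{2L}{B^2}+\E\min_A\Big[nR_K|A|+B_1\rho(A)+\sum_{t\notin A}\jmath_s(S_t)\Big].
\end{equation}

Let $u_t$ be this minimum for the first $t$ blocks. Let $v_t$ be the same minimum with a surcharge $B_1$ when $t\notin A$. Then $u_0=0$, $v_0=B_1$, and
\begin{align*}
u_t&=\min\{v_{t-1}+nR_K,\ u_{t-1}+\jmath_s(S_t)\},\\
v_t&=\min\{v_{t-1}+nR_K,\ u_{t-1}+\jmath_s(S_t)+B_1\}.
\end{align*}
With $\xi_t=nR_K-\jmath_s(S_t)$, the difference $\ell_t=v_t-u_t$ equals $\ell_{t-1}+\xi_t$ clipped to $[0,B_1]$. Writing $W_t=(\ell_{t-1}+\xi_t-B_1)^+$, we also have
\[
u_L\le v_L=B_1+nLR_K-\sum_tW_t .
\]
Apply Lemma~\ref{buffer} with $b=n$, $T=L$ and $B_1$ in place of $B$. For $s=s(y,B_1)$ with $|y|\le y_0$, equations \eqref{gamma}, \eqref{sy} and \eqref{ground} give
\[
G(s)-sD\le\Gamma-\frac V{2B}\big[\phi(y)-\lambda y\big]+o(1/B),
\]
uniformly in $y$ and in the cipher.

For the other slopes we use \eqref{dual}. If $s>s(-y_0,B_1)$, then
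\[
G(s)-sD\le R_K-sD\le\Gamma-\frac V{2B}\lambda y_0+o(1/B).
\]
If $s<s(y_0,B_1)$, then concavity of $F$ gives
\[
G(s)-sD\le\Gamma-(s^*-s)(D^*-D)\le\Gamma-\frac V{2B}(1-\lambda)y_0+o(1/B).
\]
Taking $y_0=\psi(\lambda)/\min\{\lambda,1-\lambda\}$ yields $\liminf B\Delta_B(D)\ge V\psi(\lambda)/2$.

\section{Achievability of Theorem \ref{t1}}

The cipher realizes the buffer of the converse physically. It stores the arriving key and spends $\jmath_s(x)$ nats on a plaintext segment $x$. The number of segments per unit of buffer is large, so each segment must be encrypted with a loss that is $o(1)$ in total, and without revealing how much key it used.

\emph{Generation of codebooks:} Let $\epsilon_0=\min\{1,(R-H)/2\}$. Let $\Tc\subseteq\Sc^b$ be the set of sequences whose type is within $\delta$ of $P$ in the maximum norm. Put
\[
J=\lceil e^{b(H+\epsilon_0)}\rceil,\qquad N_1=\lceil e^{bR_K/2}\rceil,\qquad N_2(x)=\lfloor e^{\jmath_s(x)}/N_1\rfloor .
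\]
Note that $N_2(x)$ depends only on the type of $x$. A \emph{table} has $N_1$ rows. Each row is either void or labelled with a type $\tau$ occurring in $\Tc$. A labelled row has $N_2(\tau)$ cells, each blank or holding a sequence of type $\tau$. Rows and cells are numbered from $0$.

\begin{lem}\label{tables}
Let $V>0$. There are $\delta>0$ and $c\in(0,\log2)$ with the following property. For all large $b$ and all $|s-s^*|\le\delta$, with $\eta=e^{-cb}$, we have $P^b(\Tc)\ge1-\eta$ and $N_1N_2(x)\ge(1-\eta)e^{\jmath_s(x)}$ on $\Tc$. Moreover, there are $J$ tables such that:
\begin{itemize}
\item[(a)] for every table and every $z\in\Sc^b$, the sum of $e^{-sd(x,z)}$ over its entries $x$ is at most $1+3\eta$; in particular, no table repeats an entry;
\item[(b)] for every $x\in\Tc$, $i<N_1$ and $j<N_2(x)$, the number of tables holding $x$ in cell $(i,j)$ lies between $(1-3\eta)JP^b(x)$ and $JP^b(x)$.
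\end{itemize}
\end{lem}

The proof is in Appendix~\ref{ptables}. Let $y$ attain $\psi(\lambda)$, and set
\[
s=s(y,B),\qquad b=n\lceil\sqrt B\rceil,\qquad T=\lceil B^3\rceil .
\]
Then $\eta$ is smaller than every power of $1/B$. A segment of $b$ symbols brings a key that is uniform on $\{0,\dots,N_0-1\}$, where $N_0=e^{bR_K}$. Fix a constant $t_0$ with $t_0R_K\ge2+\max_{a\in\Sc}\jmath_s(a)$ for all large $B$. The first $t_0$ segments are sent in the clear. Their keys are stored as an integer $Y_0$, uniform below $\Sigma_0=N_0^{t_0}$. There follow $T$ segments $X_t$ with keys $K'_t$.

\emph{Encoding at sender:} For a constant $C_0$ chosen below, define $\ell_0=0$ and
\[
E_t=1\{\ell_{t-1}\ge0\},\qquad I_t=1\{\ell_{t-1}\le B-C_0b\},\qquad
\ell_t=\ell_{t-1}-E_t\jmath_s(X_t)+I_tbR_K .
\]
Lemma~\ref{buffer} applies with $U_t=(1-E_t)\jmath_s(X_t)$ and $W_t=(1-I_t)bR_K$. Segment $t$ is processed in three steps.
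\begin{enumerate}
\item If $E_t=1$ and $X_t\notin\Tc$, abort. Otherwise put $\nu_t=N_1N_2(X_t)$ if $E_t=1$, and $\nu_t=1$ if $E_t=0$. Write $Y_{t-1}=i+N_1j+\nu_tY'$ with $0\le i<N_1$ and $0\le i+N_1j<\nu_t$.
\item Put $Y_t=N_0^{I_t}Y'+I_tK'_t$. Obtain $\Sigma_t$ from $N_0^{I_t}\lfloor\Sigma_{t-1}/\nu_t\rfloor$ by zeroing all but its $b$ leading binary digits. If $Y_t\ge\Sigma_t$, abort.
\item If $E_t=0$, send $X_t$ in the clear. If $E_t=1$, choose each table that holds $X_t$ in cell $(i,j)$ with probability $1/(JP^b(X_t))$ and send its index. With the remaining probability, which is at most $3\eta$, abort.
\end{enumerate}
After an abort, the current segment and all later ones are sent in the clear. The ciphertext $M_t$ of segment $t$ includes a flag $\tilde E_t$, equal to $1$ for a table index and $0$ for clear text.

\emph{Decoding at legitimate receiver:} Given a table index, the receiver computes $i=Y_{t-1}\bmod N_1$, learns $N_2$ from the label of row $i$, computes $j$, and reads $X_t$ from the cell. It then updates $(\ell_t,\Sigma_t,Y_t)$ as the sender does. Its state is irrelevant after an abort, so it never errs.

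\emph{Memory:} Until an abort,
\begin{equation}\label{track}
|\log\Sigma_t-\log\Sigma_0-\ell_t|\le1 .
\end{equation}
Indeed, if this holds at $t-1$ and $E_t=1$, then $\Sigma_{t-1}/\nu_t\ge e^{2b-1}$. Each step therefore changes the left side by $O(\eta)$, and $T\eta\to0$. So $Y_t$ takes $B-C_0b+O(b)$ nats to store. The number $\Sigma_t$ takes $O(b)$ nats, as do the current segment and its key. The level $\ell_t$ is determined by $q+1$ counters of size at most $bT$. None of these implied constants depends on $C_0$, so the total is at most $B$ for a large enough $C_0$.

\emph{Security:} We claim that, given the plaintext and ciphertext through segment $t$ and no abort so far, $Y_t$ is uniform below $\Sigma_t$. Assume this at $t-1$ and condition also on $X_t$. Every triple $(i,j,Y_t)$ with $Y_t<\Sigma_t$ arises from exactly one pair $(Y_{t-1},I_tK'_t)$, so these triples are equally likely. Thus, if step 2 succeeds, $(i,j)$ and $Y_t$ are uniform and independent. Step 3 does not look at $Y_t$, and the claim follows.

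Step 2 succeeds with probability $\nu_t\Sigma_t/(N_0^{I_t}\Sigma_{t-1})=1-O(\eta)$. Hence the probability of any abort is $O(T\eta)$.

A sequence $x\in\Tc$ occupies at most one cell of table $m$. So, given the earlier plaintext and ciphertext, the probability that $X_t=x$ and that index $m$ is sent is at most
\[
P^b(x)\cdot\frac1{N_1N_2(x)}\cdot\frac1{JP^b(x)}=\frac1{JN_1N_2(x)} .
\]
The probability that $X_t=x$ is sent in the clear is at most $P^b(x)$. Put $\pi_t=1/J$ if $\tilde E_t=1$, and $\pi_t=P^b(X_t)$ otherwise. The chain rule and Gibbs' inequality give, respectively,
\begin{align*}
H(X^T,M^T)&\ge\sum_t\E\big[\log(1/\pi_t)+\tilde E_t\log\nu_t\big],\\
H(M^T)&\le H(\tilde E^T)+\sum_t\E\log(1/\pi_t),
\end{align*}
where $\tilde E_t\log\nu_t$ is read as $0$ when $\tilde E_t=0$.

Since $E_t$ is independent of $X_t$, we have $\E U_t=bF(s)\Pb[E_t=0]$. The expected fraction of clear segments is therefore $\bar U/F(s)+O(T\eta)=O(1/B)$. Consequently
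\[
H(\tilde E^T)=O(T\log B/B)=o(bT/B),
\]
and the coding rate is at most $H+\epsilon_0+o(1)\le R$.

Without an abort, $\tilde E^T=E^T$. Also $\sum_tE_t\jmath_s(X_t)=bTR_K-\sum_tW_t-\ell_T$ always. Subtracting the two entropy bounds, we obtain
\[
H(\bS|M)\ge bT(R_K-\bar W)-o(bT/B).
\]
Each $\Cc_m$ lies in a product of tables and singletons, so \eqref{list} holds with $\Theta=(1+3\eta)^T$. As $nL=b(T+t_0)$, Lemma~\ref{buffer} and \eqref{sy} give
\[
R_{DE}(D)\ge G(s)-sD\ge\Gamma-\frac V{2B}\big[\phi(y)-\lambda y\big]-o(1/B).
\]
This completes the proof of Theorem~\ref{t1}.

\section{Converse of Theorem \ref{t2}}

Identify $\Sc$ with $\mathbb Z_q$ and put $\theta=e^{-s}$, where $s>0$. Now $e^{-F(s)}=(1+(q-1)\theta)/q$, and $F$ is smooth and strictly concave. Differentiation shows that
\begin{equation}\label{var}
\Phi(\lambda,B)=\max_{r'}\Big[\lambda h\Big(\frac{r'}\lambda\Big)+(1-\lambda)h\Big(\frac{r'}{1-\lambda}\Big)-Br'\Big],
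\end{equation}
with the maximum at $r'=r$. The definition of $\Phi$ gives $\Phi\ge2r$, so $\partial\Phi/\partial B=-r\ge-\Phi/2$. Hence, for $\beta\ge0$,
\begin{equation}\label{shift}
\Phi(\lambda,B+\beta)\ge e^{-\beta/2}\Phi(\lambda,B).
\end{equation}

For a nonnegative function $\mu$ on $\mathbb Z_q^{nL}$, define the energy
\[
\mathcal E(\mu)=\sum_{x,x'}\mu(x)\mu(x')\theta^{d(x,x')}.
\]
Let $\mu$ be the law of $\bS$ given $M=m$. Put $k(x)=\sum_z\mu(z)\theta^{d(x,z)}$, $v=\mu/k$ and $|v|=\sum_xv(x)$. The inequality $2/(k(x)k(x'))\le k(x)^{-2}+k(x')^{-2}$ gives $\mathcal E(v)\le|v|$. By Jensen's inequality,
\begin{equation}\label{div}
-\sum_x\mu(x)\log k(x)\le\log|v|\le-\log\mathcal E(v/|v|).
\end{equation}
The left side is the contribution of $m$ to \eqref{G} when $Q(\cdot|m)=\mu$. So we need a lower bound on the energy of every distribution on $\Cc_m$.

Define a binary-input channel $\Pi$ with outputs in $\mathbb Z_q$ by
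\[
\alpha(u)=\sqrt\theta\,1\{u=0\}+\frac{1-\sqrt\theta}q,\qquad
\Pi(u|1)=\alpha(u),\qquad\Pi(u|0)=e^{F(s)}\alpha(u)^2 .
\]
The two output laws differ, so $\zeta(s)=\sum_u\sqrt{\Pi(u|0)\Pi(u|1)}<1$. For a random set $A\subseteq[L]$, let $\Omega\in\mathbb Z_q^{nL}$ be the output of $nL$ independent uses of $\Pi$, with input $1$ in the blocks of $A$ and input $0$ elsewhere. The next lemma says that the henchman saves all the information that his switching pattern can send through $\Pi$.

\begin{lem}\label{energy}
Let $\mu$ be a distribution on a set $\Cc\subseteq\mathbb Z_q^{nL}$ with projections $\Cc_A$. For every law of $A$,
\[
-\log\mathcal E(\mu)\le\E\big[\log|\Cc_A|+nF(s)(L-|A|)\big]-I(A;\Omega).
\]
\end{lem}

\begin{lem}\label{markov}
Let the indicator of $A$ be a stationary Markov chain whose two switching probabilities lie in $(0,p]$, and put $Z=\zeta(s)^n$. Then, as $L\to\infty$,
\[
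H(A|\Omega)\le\frac{4pZ}{1-Z}\,L+O(1).
\]
\end{lem}

The proofs are in Appendices~\ref{penergy} and~\ref{pmarkov}.

Let $\lambda_0=\min\{\lambda,1-\lambda\}$ and $0<r'<\lambda_0$. Take the chain with $\Pb[t\notin A]=\lambda$ and $\Pb[t\notin A,\,t+1\in A]=r'$. Then $p=r'/\lambda_0$ is admissible, $\E\rho(A)\le1+Lr'$, and $H(A)/L$ is at least the sum of the two entropy terms in \eqref{var}. Combine \eqref{proj}, \eqref{div} and the two lemmas, let $L\to\infty$ by repetition, and optimize $r'$. For every cipher this gives
\begin{equation}\label{key}
G(s)\le(1-\lambda)R_K+\lambda F(s)-\frac1n\Phi\big(\lambda,B+\beta(s)\big),\qquad
\beta(s)=\frac{4Z}{\lambda_0(1-Z)} .
\end{equation}

Next,
\[
(1-\lambda)R_K+\lambda F(s)-sD=\Gamma-\lambda\omega(s),\qquad
\omega(s)\triangleq R_K+(s-s^*)D^*-F(s)\ge0 .
\]
Let $\zeta<1$ be the maximum of $\zeta(s)$ on $[s^*/2,2s^*]$. On this interval, \eqref{shift} and \eqref{key} give
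\[
G(s)-sD\le\Gamma-\tfrac1ne^{-C\zeta^n}\Phi(\lambda,B).
\]
Outside it, $\omega(s)\ge\omega_0>0$ by strict concavity, and \eqref{dual} gives $G(s)-sD\le\Gamma-\lambda\omega_0$. Therefore
\[
n\Delta_B(D)\ge\min\big\{n\lambda\omega_0,\ e^{-C\zeta^n}\Phi(\lambda,B)\big\}.
\]
We have $\Phi\le\log2$, and $n\lambda\omega_0\ge1$ for all but finitely many $n$. Enlarging $C$ proves the lower bound.

\section{Achievability of Theorem \ref{t2}}\label{a2}

\emph{Generation of codebooks:} Identify $\Sc$ with $\mathbb F_q$, and regard keys and states as vectors over $\mathbb F_q$. Draw independent, uniformly distributed linear maps $\mathsf G_t$. Define a keystream $X=(X_1,\dots,X_L)$, with $X_t\in\mathbb F_q^n$, by
\[
\sigma_0=0,\qquad(\sigma_t,X_t)=\mathsf G_t(\sigma_{t-1},K_t).
\]

\emph{Encoding and decoding:} The sender transmits $M_t=S_t+X_t$, and the receiver subtracts $X_t$. The coding rate is $H$.

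\emph{Security:} The keystream $X(K)$ is linear in the key sequence $K$. Let $\Cc$ be its range. Given $M$, the plaintext is uniform on a coset of $\Cc$.

Write $|x|$ for the Hamming weight. Then $\theta^{d(x,z)}$ is the probability that $x$ and $z$ agree on a random set containing each coordinate independently with probability $1-\theta$. An inhomogeneous linear system has no more solutions than its homogeneous part. So \eqref{list} holds with $\Theta=\sum_{x\in\Cc}\theta^{|x|}$. Each keystream comes from $N^L/|\Cc|$ keys, and therefore
\begin{equation}\label{lin}
nL\,G(s)\ge nLR_K-\log\sum_K\theta^{|X(K)|}.
\end{equation}

Put
\[
w=\log\frac{1-a_0}{1-a_1}.
\]
Since $a_0\le1-\lambda$ and $a_1\le\lambda$, we have $|w|\le r/\lambda_0^2$. Together with $r\le e^{-B/2}$ and $r\le\Phi/2$, this gives $w^2\le Ce^{-B/2}\Phi$. It thus suffices to prove
\begin{equation}\label{goal}
n\Delta_B(D)\le\Phi(\lambda,B)+Cw^2/n .
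\end{equation}
Fix $0<c_0<\min\{R_K,H-R_K\}$. If $|w|>c_0n$, then \eqref{goal} follows from $\Delta_B\le R_K$. Otherwise choose $s$ with $n(R_K-F(s))=w$, so that $s\le s^*-w/(nD^*)+Cw^2/n^2$.

For a fixed $K$, let $A=\{t:(\sigma_{t-1},K_t)=0\}$. If $t\in A$, then $X_t=0$. If $t\notin A$, then $(\sigma_t,X_t)$ is uniform given the earlier maps. In that case $\theta^{|X_t|}$ has mean $e^{-nF(s)}$, and $t+1\in A$ requires the independent event $\sigma_t=0$, of probability $e^{-B}$. At most $N^{L-|A|}$ keys vanish on a given $A$. Hence
\begin{equation}\label{ensemble}
\E\sum_K\theta^{|X(K)|}\le\sum_Ae^{w(L-|A|)}\,e^{-B\,|\{t<L:\ t\notin A,\ t+1\in A\}|}.
\end{equation}
The transfer matrix of this sum satisfies
\[
\begin{pmatrix}e^w&e^{-B}\\ e^w&1\end{pmatrix}\begin{pmatrix}a_1\\1-a_0\end{pmatrix}
=\frac1{1-a_1}\begin{pmatrix}a_1\\1-a_0\end{pmatrix},
\]
because $a_0a_1=e^{-B}(1-a_0)(1-a_1)$. The eigenvector is positive, so the sum is $O((1-a_1)^{-L})$ as $L\to\infty$. Choose maps that do at least as well as the average. By \eqref{lin},
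\begin{align*}
n\big(G(s)-sD\big)&\ge n\Gamma+\log(1-a_1)+\lambda w-Cw^2/n-O(1/L)\\
&=n\Gamma-\Phi(\lambda,B)-Cw^2/n-O(1/L).
\end{align*}
Letting $L\to\infty$ proves \eqref{goal}, and with it Theorem~\ref{t2}.

For $\lambda=1/2$ we have $w=0$ and $\Phi=\log(1+e^{-B/2})$, as used in the example. For $B=0$ and $L=1$, the right side of \eqref{ensemble} is exactly $1+e^w=1/(1-a_1)$. The term $O(1/L)$ is then absent, which proves Corollary~\ref{block}.

\section{Conclusion}

We have quantified the value of secret memory in the causal encryption system on the time-sharing segment $0<D<D^*$. When $F$ is differentiable at $s^*$ and $V>0$, the best use of memory is to save key for the plaintexts that are expensive to describe, and the loss is $(1+o(1))V\psi(\lambda)/(2B)$. For a uniform source over a finite field under Hamming distortion, a linear trellis cipher has a loss of order $e^{-B/2}$, and no cipher has a loss of smaller order. We have not treated $D\ge D^*$, or other distortion measures with $V=0$. For the uniform source at fixed $n$, the constant in front of $e^{-B/2}$ is determined only up to the factor $e^{-C\zeta^n}$.

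\appendices

\section{Proof of Lemma \ref{buffer}}\label{pbuffer}

Put $\gamma=y/B$ and $f(u)=(e^{-\gamma u}-1+\gamma u)/\gamma^2$, with $f(u)=u^2/2$ if $\gamma=0$. Then $\gamma f'+f''=1$, $f'(0)=0$ and $f'(B)=B/\phi(y)$. On $|u|\le2B$ we have $f=O(B^2)$, $f''=O(1)$ and $f'''=O(1/B)$.

By \eqref{sy} and the continuity of $\jmath_s$,
\[
\E\xi_t=b\gamma V/2,\qquad \E\xi_t^2=b(V+o(1)),\qquad |\xi_t|=O(b).
\]
Since $\xi_t$ is independent of $\ell_{t-1}$, Taylor's formula gives
\[
\E\big[f(\ell_{t-1}+\xi_t)-f(\ell_{t-1})\big]=\frac{bV}2+o(b)+O(b^2/B)=\frac{bV}2+o(b).
\]
The corrections $U_t$ and $W_t$ act only within $O(b)$ of $0$ and of $B$, respectively. So
\[
f(\ell_t)-f(\ell_{t-1}+\xi_t)=O(b)\,U_t-\big(B/\phi(y)+O(b)\big)W_t .
\]
Sum over $t$, take expectations, and divide by $bT$. As $B^2/T\to0$,
\[
\big(B/\phi(y)+O(b)\big)\bar W=V/2+O(b)\,\bar U+o(1).
\]
Summing the recursion for $\ell_t$ itself gives $\bar U=\bar W+O(1/B)$. Substituting this and using $b=o(B)$ proves both claims. \hfill$\square$

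\section{Proof of Lemma \ref{tables}}\label{ptables}

\emph{A strict inequality.} We first show that
\[
\Lambda\triangleq-\sum_zP(z)\log\sum_xP(x)e^{-s^*d(x,z)}>R_K .
\]
By symmetry of $d$, $\Lambda$ is the objective in \eqref{F} at $Q=P$, so $\Lambda\ge R_K$. If equality held, we could take $Q_{s^*}=P$. For $z$ maximizing $\jmath_{s^*}$, \eqref{kkt} would then give
\[
1=\sum_xP(x)e^{\jmath_{s^*}(x)-s^*d(x,z)}\le e^{\jmath_{s^*}(z)}\sum_xP(x)e^{-s^*d(x,z)}=1 .
\]
This forces $\jmath_{s^*}$ to be constant, contrary to $V>0$.

\emph{Choice of constants.} Define
\[
m(z)=\sum_{x\in\Tc}P^b(x)e^{\jmath_s(x)-sd(x,z)},
\]
which is at most $1$ by \eqref{kkt}. Choose $\epsilon$, then $\delta\le\epsilon$, then $c$, each small enough. By the method of types \cite{CK}, for large $b$ we have $P^b(\Tc)\ge1-\eta$, and for every $x\in\Tc$ with type class $\tau$:
\begin{itemize}
\item[(i)] $e^{3bR_K/4}\le e^{\jmath_s(x)}\le e^{b(R_K+\epsilon)}$;
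\item[(ii)] $N_1P^b(\tau)\ge e^{bR_K/4}$ and $JP^b(x)\ge e^{b\epsilon_0/2}$;
\item[(iii)] a Hamming ball of radius $2\epsilon b$ contains at most a fraction $\eta e^{-b(R_K+\epsilon)}$ of $\tau$;
\item[(iv)] $m(z)\le\eta$ whenever $z$ is within Hamming distance $\epsilon b$ of $x$.
\end{itemize}
Item (iii) uses $R_K<H$. For (iv), the type of $z$ is within $2\epsilon$ of $P$, so
\[
m(z)\le e^{b(R_K+\epsilon)}\prod_{k=1}^b\sum_aP(a)e^{-sd(a,z_k)}\le e^{-b(\Lambda-R_K-O(\epsilon))}.
\]
Item (i) gives $N_1N_2(x)\ge e^{\jmath_s(x)}-N_1\ge(1-\eta)e^{\jmath_s(x)}$.

Let $d_0$ be the least nonzero value of $d$, and put $\kappa=e^{-sd_0\epsilon b}$. We take $c$ so small that $\eta^2/\kappa$, $\eta^2e^{bR_K/4}$ and $\eta^2e^{b\epsilon_0/2}$ all grow exponentially in $b$.

\emph{One random table.} For each row, independently, draw the type of a sample from $P^b$. If the sample is outside $\Tc$, the row is void. Otherwise fill its cells with independent uniform sequences of that type. There are at most $e^{b(R_K+\epsilon)}$ cells. For $x\in\Tc$ and $j<N_2(x)$, cell $(i,j)$ receives $x$ with probability exactly $P^b(x)$.

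Let $\Xi(z)$ be the sum of $e^{-sd(x,z)}$ over the entries at Hamming distance more than $\epsilon b$ from $z$, and define
\[
\mathcal A=\big\{\Xi(z)\le(1+\eta)m(z)+\eta\ \text{ for all }z\big\}.
\]
By (ii) and the Chernoff bound, except with doubly exponentially small probability, every type $\tau$ labels at most $(1+\eta)N_1P^b(\tau)$ rows. Given such labels, $\Xi(z)$ is a sum of independent terms in $[0,\kappa]$, with mean at most $(1+\eta)m(z)\le2$. By Bernstein's inequality, it exceeds its mean by $\eta$ with probability at most $e^{-\eta^2/(5\kappa)}$. A union bound over $z$ shows that $\Pb[\overline{\mathcal A}]$ is doubly exponentially small.

If $\mathcal A$ fails, blank all cells. Otherwise blank each cell whose entry is within Hamming distance $2\epsilon b$ of the entry of another cell. Then at most one surviving entry is within $\epsilon b$ of a given $z$. If there is none, the sum in (a) is at most $1+2\eta$. If there is one, then by (iv) the sum is at most $1+(1+\eta)\eta+\eta\le1+3\eta$. This proves (a).

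Condition on the labels and on cell $(i,j)$ receiving $x$. By (iii), another entry falls within $2\epsilon b$ of $x$ with probability at most $\eta$. So after blanking, the cell holds $x$ with probability at least
\[
(1-\eta)P^b(x)-\Pb[\overline{\mathcal A}]\ge(1-2\eta)P^b(x).
\]

\emph{The family of tables.} Draw $J$ tables independently. By (ii), the Chernoff bound, and a union bound over the exponentially many triples $(i,j,x)$, the lower bound in (b) holds for all triples with positive probability. Fix such tables. Wherever a count exceeds $JP^b(x)$, blank further cells until it equals $\lfloor JP^b(x)\rfloor$, which is at least $(1-3\eta)JP^b(x)$. This preserves (a) and affects no other count. \hfill$\square$

\section{Proof of Lemma \ref{energy}}\label{penergy}

Write $e(k)=e^{2\pi\mathrm ik/q}$, extend $\alpha$ to sequences as a product, and put $\hat\mu(u)=\sum_x\mu(x)e(u\cdot x)$. For one letter, $\sum_u\alpha(u)e(ux)$ equals $1$ if $x=0$ and $\sqrt\theta$ otherwise. Hence $\theta^{d(x,x')}=|\sum_u\alpha(u)e(u\cdot(x-x'))|^2$, and
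\[
\mathcal E(\mu)=\sum_{u,v}\alpha(u)\alpha(v)\,|\hat\mu(u-v)|^2 .
\]
All terms are nonnegative. Let $\chi_A(u)$ be the square root of the posterior probability of $A$ given $\Omega=u$. By Cauchy--Schwarz, $\sum_A\chi_A(u)\chi_A(v)\le1$. Therefore $\mathcal E(\mu)\ge\sum_A\mathcal E_A$, where
\[
\mathcal E_A=\sum_{u,v:\ u=v\text{ off }A}\chi_A(u)\chi_A(v)\,\alpha(u)\alpha(v)\,|\hat\mu(u-v)|^2 .
\]
Split $u$ into its part $u'$ on $A$ and its part $u''$ off $A$. Expanding $\hat\mu$ again,
\[
\mathcal E_A=\sum_{u''}\alpha(u'')^2\sum_{x,x'}\mu(x)\mu(x')
\Big|\sum_{u'}\alpha(u')\chi_A(u',u'')\,e\big(u'\cdot(x_A-x'_A)\big)\Big|^2 .
\]
Keep only the pairs with $x_A=x'_A$. Their total weight is at least $1/|\Cc_A|$. Given $A$, the part of $\Omega$ on $A$ has law $\alpha(u')$, and the part off $A$ has law $e^{nF(s)(L-|A|)}\alpha(u'')^2$. Two applications of Jensen's inequality give, for each $A$ of positive probability,
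\[
\mathcal E_A\ge\frac{e^{-nF(s)(L-|A|)}}{|\Cc_A|}\,\E\big[\chi_A(\Omega)\,\big|\,A\big]^2
\ge\frac{e^{-nF(s)(L-|A|)}}{|\Cc_A|}\exp\E\big[\log\chi_A(\Omega)^2\,\big|\,A\big].
\]
Finally, $\log\sum_A\mathcal E_A\ge H(A)+\E\log\mathcal E_A$ by Gibbs' inequality, and $\E\log\chi_A(\Omega)^2=-H(A|\Omega)$. \hfill$\square$

\section{Proof of Lemma \ref{markov}}\label{pmarkov}

Let $\pi$ be the law of $A$, and let $p_{ij}$ be the transition probabilities. Shannon entropy is at most R\'enyi entropy of order $1/2$. Applying this for each value of $\Omega$, and then Jensen's inequality,
\[
H(A|\Omega)\le\log\sum_u\Big(\sum_A\sqrt{\pi(A)\,\Pb[\Omega=u|A]}\Big)^2
=\log\sum_{A,A'}\sqrt{\pi(A)\pi(A')}\,Z^{|A\triangle A'|}.
\]
The last sum has a transfer matrix on pairs of states, with entry $\sqrt{p_{ij}p_{i'j'}}\,Z^{1\{j\ne j'\}}$ from $(i,i')$ to $(j,j')$.

From an equal pair, the total weight is $1$ to equal pairs and at most $2\sqrt pZ$ to unequal pairs. From an unequal pair, it is at most $2\sqrt p$ to equal pairs and at most $Z$ to unequal pairs. Consider the positive vector with value $1$ on equal pairs and $2\sqrt p/(1-Z)$ on unequal pairs. The matrix multiplies each of its coordinates by at most $1+4pZ/(1-Z)$. The sum is therefore $O\big((1+4pZ/(1-Z))^L\big)$, and the lemma follows. \hfill$\square$

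\end{document}
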